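# The Density Forecast Implied by Proximal-Parameter Quantile Updates

Claude

*Autonomous unpublished manuscript*

**Abstract**

The proximal-parameter (ProPar) quantile filter never produces crossing quantiles, so running it at all levels yields a complete predictive distribution. We ask how accurate the implied density is. As the learning rate vanishes, its average Kullback-Leibler loss is at least one minus Euler's constant, and its average total-variation error is at least $1/e$. This holds for every process with uniformly Lipschitz conditional densities and bounded first moments, even one that is non-stationary or reacts to the forecasts. The Kullback-Leibler bound is attained if and only if the distribution function is tracked consistently. We also determine exactly how much smoothing restores density consistency.

**Keywords:** Density forecasts, Implicit gradient, Kullback-Leibler divergence, Quantile crossing, Score-driven methods.

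## 1 Introduction

Forecasters who model quantiles are often asked for a density. In the growth-at-risk literature, one is usually obtained by fitting a parametric family to a few estimated quantiles (Adrian et al., 2019). Modeling all quantiles would make this second stage unnecessary, but separately estimated quantiles tend to cross, in which case they do not form a quantile function.

Lange, van Os and van Dijk (2022, Section 5.3) remove this obstacle. Their proximal-parameter (ProPar) update moves each quantile towards the latest observation but never past it. With a common learning rate, the quantiles therefore stay ordered. They model four levels, but their argument applies to all levels at once. The filter then delivers a nonparametric predictive distribution, and it is natural to ask whether this is a good density forecast.

We show that it is not, and that the cause is the same cap that prevents crossing. Quantiles that are capped at an observation merge, after which they drift apart at a constant speed. The height of the forecast density thus records the time since the last cap. A smaller learning rate rescales this waiting time without making it less random. We obtain three results as the learning rate $\eta$ tends to zero.

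1. The average Kullback-Leibler (KL) divergence is at least $1-\gamma_E\approx0.423$, where $\gamma_E$ is Euler's constant, and the average total-variation distance is at least $1/e\approx0.368$ (Theorem 1). The data need not be stationary or weakly dependent, and may be generated by an opponent who observes the filter. The theorem covers all convex divergences, as well as smoothed versions of the update.

2. The KL bound is attained if and only if the predictive distribution function is consistent, which in turn holds if and only if the truth varies slowly (Theorem 2). Hence the loss equals the same constant in every situation where the filter does its intended job.

3. Suppose the truth varies slowly, the check function is smoothed with bandwidth $h$, and the quantiles are interpolated on a grid with spacing $1/m$. Then the density is consistent if and only if $\eta=o(h+1/m)$ (Theorem 3).

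Section 2 derives the implied density. Section 3 presents the lower bound and its equality case, Section 4 considers remedies, and Section 5 concludes. The Appendix contains the proofs.

### 1.1 Related literature

Two bodies of work are closest to ours. The first concerns recursive quantile estimation. The ProPar quantile filter is an implicit counterpart of the adaptive model of Engle and Manganelli (2004). Later theory for implicit filters (Lange et al., 2026; Donker van Heel et al., 2026) addresses stability and the mean squared error of the filtered parameters. Chen et al. (2025) obtain non-crossing quantiles by tying a bandwidth to a decreasing learning rate, and develop simultaneous inference for i.i.d. data. Ding et al. (2025) combine non-crossing with calibration for arbitrary sequences. Duong et al. (2024) study the level-by-level implicit step towards a fixed target as a Wasserstein gradient flow, and describe how atoms form and dissolve. To our knowledge, the accuracy of the density produced by the random recursion has not been examined.

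The second concerns densities obtained by differencing quantiles. Rescaled spacings of an i.i.d. sample are asymptotically exponential (Pyke, 1965), which is why Euler's constant appears in spacing methods (Ranneby, 1984). Wider spacings (Bloch and Gastwirth, 1968) and a smoothed check function (Fernandes et al., 2021) are the standard remedies, and we borrow both. The limit law that appears under smoothing is known from additive-increase, multiplicative-decrease algorithms (Bertoin et al., 2004; Guillemin et al., 2004). Our contribution is to show that these laws govern the ProPar forecast, that they bound its accuracy under arbitrary dependence, and that attaining the bound characterizes consistency.

## 2 From quantile updates to a density forecast

### 2.1 The recursion at all levels

We observe a scalar series $y_1,y_2,\dots$, adapted to a filtration $\{\mathcal F_t\}$. Given $\mathcal F_{t-1}$, the observation $y_t$ has distribution function $F_t$ and density $f_t$. Let $q_t(\tau)$ denote the prediction of its $\tau$-quantile.

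Let $\rho_\tau(v)=v(\tau-1[v<0])$ be the check function. Write $\rho_{\tau,h}$ for its convolution with the uniform density on $[-h/2,h/2]$, with $\rho_{\tau,0}=\rho_\tau$. For every $\tau\in(0,1)$, the filter starts at $q_1(\tau)=c(\tau)$ and iterates

$$q_{t|t}(\tau)=\underset{q\in\mathbb R}{\operatorname{argmax}}\Big\{-\rho_{\tau,h}(y_t-q)-\frac{1}{2\eta}\big(q-q_t(\tau)\big)^2\Big\},\tag{1}$$

$$q_{t+1}(\tau)=(1-\phi)\,c(\tau)+\phi\,q_{t|t}(\tau).\tag{2}$$

Here $\eta>0$, $\phi\in(0,1]$, and the target $c:(0,1)\to\mathbb R$ is a continuously differentiable increasing bijection.

For $h=0$, this is the filter in equations (28)–(30) of Lange et al. (2022). Their prediction step also contains a regressor with a slope common to all levels. That term adds a predictable shift to every quantile, and disappears when the same shift is subtracted from $y_t$.

### 2.2 The implied density

Define

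$$w:=h+\eta,\qquad \beta:=h/w,\qquad a_t(\tau):=q_t(\tau)+\eta(\tau-\tfrac12),\qquad I_t(\tau):=1\big[|y_t-a_t(\tau)|<w/2\big].$$

We say that level $\tau$ is *hit* at time $t$ if $I_t(\tau)=1$. For $h=0$, a hit means that the update is capped at $y_t$. Let $\hat F_t$ be the distribution of $q_t(\tau)$ when $\tau$ is uniform on $(0,1)$. Finally, let $G(x):=\min\{1,\max\{0,x+\frac12\}\}$ and $0^0:=1$.

**Proposition 1 (Slope recursion)** *The update (1) equals*

$$q_{t|t}(\tau)=q_t(\tau)+\eta\,g_t(\tau),\qquad g_t(\tau):=\tau-G\big((a_t(\tau)-y_t)/w\big).\tag{3}$$

*Each $q_t$ is continuous, non-decreasing and onto $\mathbb R$. Except at finitely many levels, its slope $s_t:=q_t'$ exists and satisfies*

$$s_{t+1}=(1-\phi)\,c'+\phi\,\beta^{I_t}(s_t+\eta).\tag{4}$$

*Moreover, $F_t$ is absolutely continuous with respect to $\hat F_t$, with likelihood ratio $r_t(\tau):=f_t(q_t(\tau))\,s_t(\tau)$ at the point $q_t(\tau)$.*

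We measure accuracy by time-averaged divergences. Draw $t$ uniformly from $\{1,\dots,T\}$ and $\tau$ uniformly from $(0,1)$, independently of each other and of the data. Write $\bar{\mathbb P}$ and $\bar{\mathbb E}$ for the resulting probability and expectation, and abbreviate $r_t(\tau)$ to $r$. Then $\bar{\mathbb E}[r]=1$, and

$$\mathrm{KL}_T:=\frac1T\sum_{t=1}^T\mathbb E\,\mathrm{KL}(F_t\,\|\,\hat F_t)=\bar{\mathbb E}[r\log r],\qquad \mathrm{TV}_T:=\frac1T\sum_{t=1}^T\mathbb E\,\mathrm{TV}(F_t,\hat F_t)=\bar{\mathbb E}[(1-r)^+].\tag{5}$$

The first quantity is the expected shortfall in log score per observation, relative to a forecaster who knows $f_t$.

### 2.3 Example: Unsmoothed updates without mean reversion

**Example 1 (A random histogram)** *Let $h=0$ and $\phi=1$. If level $\tau$ has been updated $A$ times since its last hit, then (4) gives $s_t(\tau)=\eta A$. On the levels that have been hit at least once, the forecast is therefore a histogram with heights in $\{1/\eta,\,1/(2\eta),\,1/(3\eta),\dots\}$, together with an atom at $y_{t-1}$.*

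The example suggests what to expect. For i.i.d. data with density $f$, a quantile located near $y$ is hit with probability close to $\eta f(y)$ per period. The likelihood ratio $\eta Af(y)$ should then be roughly standard exponential, whereas a good forecast would have a ratio close to one. The next section shows that this is the most favorable case.

## 3 Theory

### 3.1 A lower bound under arbitrary dependence

All limits are taken as $T\to\infty$. The tuning parameters and the data-generating process (DGP) may depend on $T$, while $c$ and the constant $L\ge1$ below may not.

**Assumption 1 (Smooth conditional densities)** *For all $t$, the density $f_t$ is $L$-Lipschitz on $\mathbb R$ with probability one, and $\mathbb E|y_t|\le L$.*

**Assumption 2 (Target with polynomial tails)** *For some $\alpha\ge1$ and all small $\varepsilon>0$, we have $c'\le\varepsilon^{-\alpha}$ on $[\varepsilon,1-\varepsilon]$ and $\min\{c(1-\varepsilon),-c(\varepsilon)\}\ge\varepsilon^{-1/\alpha}$.*

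**Assumption 3 (Tuning)** *$w\to0$, $\eta T\to\infty$, $(1-\phi)/\eta\to0$, and $\beta\to b$ for some $b\in[0,1]$.*

Assumption 1 leaves the dynamics unrestricted. Assumption 2 holds for the quantile function of any Student's $t$ distribution, and prevents a thin-tailed initialization from dominating the log score. Assumption 3 says that single observations have little influence, that the sample is longer than the filter's memory, and that mean reversion is too weak to bias the quantiles. The original ProPar update has $b=0$.

With $\xi_0,\xi_1,\dots$ independent standard exponential variables, define

$$W_b:=(1-b)\sum_{k\ge0}b^k\xi_k\quad(b<1),\qquad W_1:=1.\tag{6}$$

This variable has mean one and variance $(1-b)/(1+b)$.

Under a general DGP, hits arrive at a random and changing rate. We therefore measure time by accumulated hit probability. Let $p_t(\tau)$ be the average of $f_t$ over the interval of length $w$ centered at $a_t(\tau)$, and set

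$$Z_1:=0,\qquad Z_{t+1}:=\beta^{I_t}(Z_t+\eta\,p_t).\tag{7}$$

**Lemma 1 (Mean-preserving spread)** *Let Assumptions 1 to 3 hold with $b<1$. Then $(r,Z)$ is tight under $\bar{\mathbb P}$. In every subsequential limit $(R,W)$, the variable $W$ is distributed as $W_b$, and $\mathbb E[R\,|\,W]=W$.*

The main difficulty is that the DGP may react to past hits, and can thereby distort the distribution of $Z$ at any given level. It cannot do so at many levels simultaneously. A Lipschitz density gives neighboring levels almost the same hit probability, yet those levels are rarely hit together.

**Theorem 1 (Universal lower bound)** *Let Assumptions 1 to 3 hold. For every continuous convex function $\psi:[0,\infty)\to\mathbb R$,*

$$\liminf_{T\to\infty}\ \bar{\mathbb E}[\psi(r)]\ \ge\ \mathbb E[\psi(W_b)].\tag{8}$$

*In particular, the unsmoothed filter satisfies*

$$\liminf_{T\to\infty}\mathrm{KL}_T\ge1-\gamma_E,\qquad \liminf_{T\to\infty}\mathrm{TV}_T\ge1/e.$$

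Because the DGP may change with $T$, the bound is uniform over all processes satisfying Assumption 1. It concerns the best case in this class: no smooth DGP suits the filter well enough to avoid the loss.

### 3.2 When the bound is attained

**Definition 1 (Slow variation)** *The DGP varies slowly if, for every $u>0$,*

$$\max_{0\le k\le u/\eta}\ \frac1T\sum_{t=1}^T\mathbb E\|F_{t+k}-F_t\|_\infty\to0.$$

The truth should thus change little within the filter's memory. Examples include i.i.d. data, a bounded number of structural breaks, and distributions that depend continuously on $t/T$. Write $\kappa(b):=\mathbb E[W_b\log W_b]$.

**Theorem 2 (Exact loss under consistency)** *Let Assumptions 1 to 3 hold. The following statements are equivalent:*

*(a) The DGP varies slowly.*

*(b) The distribution function is tracked consistently, i.e., $T^{-1}\sum_{t=1}^T\mathbb E\|\hat F_t-F_t\|_\infty\to0$.*

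*(c) Under $\bar{\mathbb P}$, the likelihood ratio $r$ converges in distribution to $W_b$.*

*(d) $\mathrm{KL}_T\to\kappa(b)$.*

*When they hold, $\mathrm{TV}_T\to\mathbb E[(1-W_b)^+]$. For $h=0$, the limits of $\mathrm{KL}_T$ and $\mathrm{TV}_T$ are $1-\gamma_E$ and $1/e$.*

By (b), the probability integral transforms are asymptotically uniform, so their histogram reveals no problem. By (d), the unsmoothed filter nonetheless assigns the realized observations only $e^{\gamma_E-1}\approx66\%$ of their true density, in geometric average.

## 4 Remedies

### 4.1 Smoothing and finite grids

Jensen's inequality gives $0<\kappa(b)\le\log\mathbb E[W_b^2]=\log\{2/(1+b)\}$ for $b<1$, while $\kappa(1)=0$. Under slow variation, the KL loss therefore vanishes exactly when $h/\eta\to\infty$.

The constant is explicit. For $0<b<1$ and $x>0$, Bertoin et al. (2004) give

$$\mathbb E\Big[\Big(\sum_{k\ge0}b^k\xi_k\Big)^x\Big]=\Gamma(1+x)\prod_{k\ge1}\frac{1-b^{k+x}}{1-b^k}.$$

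Multiplying by $(1-b)^x$ and differentiating at $x=1$ yields

$$\kappa(b)=1-\gamma_E+\log(1-b)-\log b\,\sum_{k\ge2}\frac{b^k}{1-b^k}.\tag{9}$$

For instance, $h=\eta$ gives $\kappa(1/2)\approx0.150$. When $\phi=1$, the curve $a_t$ follows a constant-step version of the recursion of Chen et al. (2025). A bandwidth proportional to the learning rate, as in their scheme, thus reduces the loss without removing it.

The other remedy is to model fewer levels. Run the filter at $1/m,\dots,(m-1)/m$, interpolate the quantiles linearly, and complete the two tails in any way. Let $\mathrm{TV}^{(m)}_T$ denote the average total-variation error of this forecast.

**Theorem 3 (Threshold for density consistency)** *Let Assumptions 1 to 3 hold, let the DGP vary slowly, and let $m\to\infty$. Then*

$$\mathrm{TV}_T^{(m)}\to0\quad\Longleftrightarrow\quad\eta=o(h+1/m).$$

*If $m\eta\to\infty$, then $\mathrm{TV}_T^{(m)}\to\mathbb E[(1-W_b)^+]$.*

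Without smoothing, the number of levels should therefore be small relative to $1/\eta$. A much finer grid still gives ordered quantiles and a consistent distribution function, but its total-variation error tends to $1/e$.

### 4.2 Stronger mean reversion

One might instead shrink harder towards the target, taking $1-\phi$ of the same order as $\eta$. This leaves a positive error even when the target is the truth.

**Proposition 2 (Correct target)** *Let the data be i.i.d. with a fixed, strictly positive, Lipschitz density $f$, and let $c$ be its quantile function. Let $h=0$, $\eta\to0$, $\eta T\to\infty$ and $(1-\phi)/\eta\to\mu\in(0,\infty)$. Then*

$$\mathrm{TV}_T\to\int_{\mathbb R}\Big(\frac{f(y)}{f(y)+\mu}\Big)^{1+f(y)/\mu}f(y)\,\mathrm dy>0.\tag{10}$$

The limit approaches $1/e$ as $\mu\to0$ and zero as $\mu\to\infty$. However, (2) and (3) imply $|q_t-c|\le\eta/(1-\phi)\to1/\mu$. The error thus vanishes only as the filter loses its ability to move.

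## 5 Conclusion

Ordered and consistent quantiles need not give an accurate density. For the ProPar quantile filter with a small learning rate, the cost is at least $1-\gamma_E$ in log score per observation, and exactly this amount whenever the distribution function is tracked consistently. To obtain a density, we recommend a bandwidth or grid spacing that is large relative to the learning rate. Both choices preserve the closed-form update and the ordering of the quantiles.

Apart from Proposition 1, our results are asymptotic. They do not bear on applications with a few levels and a large learning rate, such as the growth-at-risk illustration of Lange et al. (2022).

# Appendix

## A Auxiliary results

Assumptions 1 to 3 hold throughout, except in Sections B.1 and B.6. We take $T$ so large that $w\le1/2$, $1-\phi\le\eta$ and $\eta T\ge1$. An $L$-Lipschitz density is bounded by $M:=\sqrt L$. Constants $C$ depend only on $L$ and $c$.

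We usually suppress $\tau$, and write $\mathbb E_t:=\mathbb E[\,\cdot\,|\mathcal F_{t-1}]$, $\Delta X:=X_{t+1}-X_t$, $J:=[\varepsilon,1-\varepsilon]$ and $1_J:=1[\tau\in J]$. Tightness and $o_p(1)$ refer to $\bar{\mathbb P}$, while $X=o_1(w)$ means $\bar{\mathbb E}|X|=o(w)$.

Two consequences of $\eta T\to\infty$ are used repeatedly:

- *Shifting.* Replacing $t$ by $t+k$ with $k\le u/\eta$ changes any $\bar{\mathbb P}$-probability by at most $u/(\eta T)\to0$.
- *Telescoping.* If $X$ is uniformly bounded, then $\bar{\mathbb E}[\Delta X]=O(1/T)=o(\eta)$.

Since $|a_t-q_t|\le w/2$, we have $g_t=\tau-1$ if $y_t\le q_t-w$, and $g_t=\tau$ if $y_t\ge q_t+w$. Using also $(1-\beta)w=\eta$, we obtain

$$|p_t-f_t(q_t)|\le Lw,\qquad \mathbb E_tI_t=wp_t,\qquad \mathbb E_t\beta^{I_t}=1-\eta p_t,\qquad|\mathbb E_tg_t+F_t(q_t)-\tau|\le Mw.\tag{A.1}$$

Finally, put $e_t:=q_t-c$ and $\tilde e_t:=e_t+\eta g_t$, so that $e_1=0$ and $e_{t+1}=\phi\tilde e_t$.

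**Lemma A.1 (Moment bounds)** *For small $\varepsilon$, we have $\bar{\mathbb E}[1_J(|q|+s+ps^2)]\le C\varepsilon^{-2\alpha}$. For fixed $\varepsilon$, we have $\mathbb E\int_Js_{T+1}\,\mathrm d\tau=o(\eta T)$. In particular, $q$ and $s$ are tight.*

*Proof.* Let $\tau\in J$. If $|e_t|\ge|y_t-c|+w$, then $e_tg_t\le-\varepsilon|e_t|$. In all cases, therefore, $e_tg_t\le-\varepsilon|e_t|+2(|y_t-c|+w)$. Summing $e_{t+1}^2\le e_t^2+2\eta e_tg_t+\eta^2$, and using $|c|\le C\varepsilon^{-\alpha}$ on $J$, gives

$$\mathbb Ee_{T+1}^2+2\eta\varepsilon\sum_{t=1}^T\mathbb E|e_t|\le C\varepsilon^{-\alpha}\eta T.$$

As $\int_Js_t\,\mathrm d\tau=q_t(1-\varepsilon)-q_t(\varepsilon)$, this proves all claims except the bound on $ps^2$.

By (4) and convexity, $s_{t+1}^2\le(1-\phi)c'^2+\beta^{I_t}(s_t+\eta)^2$. Hence (A.1) gives

$$\eta p_ts_t^2\le-\mathbb E_t\Delta(s^2)+2\eta s_t+\eta^2+(1-\phi)c'^2.$$

Sum over $t$, integrate over $J$, and use $s_1=c'\le\varepsilon^{-\alpha}$. ∎

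**Lemma A.2 (Uniform integrability)** *For some $\delta>0$, the sequence $\bar{\mathbb E}[r^{1+\delta}]$ is bounded.*

*Proof.* Let $\mathbb P^*$ have density $r$ with respect to $\bar{\mathbb P}$. By Proposition 1, under $\mathbb P^*$ the variable $q_t(\tau)$ has conditional density $f_t$. For small $\varepsilon$, we bound $\mathbb P^*(r>x)$ in three parts.

First, consider the level $1-\varepsilon$. At this level, $g_t\ge\min\{1,(y_t-q_t)^+\}-\varepsilon$. Also,

$$\eta\sum_{t=1}^Tg_t=(1-\phi)\sum_{t=1}^T\tilde e_t+e_{T+1}\le(1-\phi)\sum_{t=1}^T\tilde e_t^++e_{T+1}^+=\sum_{t=1}^T(\tilde e_t^+-e_t^+).$$

Each term on the right is at most $\eta$. It is positive only if $g_t>0$ and $e_t>-\eta$, which forces $y_t>c(1-\varepsilon)-2w$. Markov's inequality and Assumption 2 now give

$$\frac1T\sum_{t=1}^T\mathbb E\min\{1,(y_t-q_t)^+\}\le C\varepsilon^{1/\alpha}.$$

For $0<v\le1$, it follows that

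$$\mathbb P^*(\tau>1-\varepsilon)=\frac1T\sum_{t=1}^T\mathbb P\big(y_t>q_t(1-\varepsilon)\big)\le Mv+C\varepsilon^{1/\alpha}/v.$$

Taking $v=\varepsilon^{1/(2\alpha)}$ and treating the lower tail symmetrically yields $\mathbb P^*(\tau\notin J)\le C\varepsilon^{1/(2\alpha)}$.

Second, splitting at $|y_t|=\varepsilon^{-1/2}$ gives $\mathbb P^*(f_t(q_t)<\varepsilon)\le(2+L)\varepsilon^{1/2}$.

Third, suppose $f_t(q_t)\ge\varepsilon$. The interval defining $p_t$ contains $q_t$, so it contains a subinterval of length $\min\{w/2,\varepsilon/(2L)\}$ on which $f_t\ge\varepsilon/2$. Thus $p\ge\varepsilon^2/(4L)$, and $r^2\le M^2s^2\le C\varepsilon^{-2}ps^2$.

Combining the three parts with $r\,1[r>x]\le r^2/x$ and Lemma A.1,

$$\mathbb P^*(r>x)\le C\varepsilon^{1/(2\alpha)}+C\varepsilon^{-2\alpha-2}/x.$$

The choice $\varepsilon=x^{-1/(2\alpha+3)}$ gives a polynomial tail bound that is uniform in $T$. Since $\bar{\mathbb E}[r^{1+\delta}]=\mathbb E^*[r^\delta]$, the claim follows. ∎

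**Lemma A.3 (Joint hits)** *For $\tau<\sigma$,*

$$\frac1T\sum_{t=1}^T\mathbb E[I_t(\tau)I_t(\sigma)]\le Cw\min\Big\{1,\frac{w}{\sigma-\tau}\Big\}.$$

*Proof.* Let $D_t:=q_t(\sigma)-q_t(\tau)$ and $\tilde D_t:=a_t(\sigma)-a_t(\tau)=D_t+\eta(\sigma-\tau)$. By (2) and (3), $D_{t+1}\ge\phi(\tilde D_t-\ell_t)\ge0$, where

$$\ell_t:=\eta\big[G\big((a_t(\sigma)-y_t)/w\big)-G\big((a_t(\tau)-y_t)/w\big)\big]\in[0,\eta].$$

The bracket integrates to $\tilde D_t$ over $y_t\in\mathbb R$, so $\mathbb E_t\ell_t\le M\eta\tilde D_t$. For $X_t:=\min\{D_t,2w\}$, we have

$$\Delta X\ge\eta(\sigma-\tau)1[D_t\le w]-\ell_t1[\tilde D_t\le3w]-2w(1-\phi).$$

Taking expectations and summing gives

$$\frac{\sigma-\tau}{T}\sum_{t=1}^T\mathbb P(D_t\le w)\le3Mw+\frac{2w(1-\phi)}{\eta}+\frac{2w}{\eta T}\le Cw.$$

A joint hit requires $D_t\le w$ and has conditional probability at most $Mw$. ∎

For fixed $u>0$, let $n:=\lfloor u/\eta\rfloor$ and $B_k:=\prod_{j=k}^{n-1}\beta^{I_{t+j}}$. Iterating (4) gives

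$$\Big|s_{t+n}-B_0s_t-\eta\sum_{k=0}^{n-1}B_k\Big|\le n(1-\phi)(c'+s_t+u)=o_p(1).\tag{A.2}$$

**Lemma A.4 (Forgetting)** *If $X$ is tight and $X_{t+n}=B_0X_t+o_p(1)$ for every $u>0$, then $X=o_p(1)$.*

*Proof.* Since $B_k\ge B_0$, (A.2) gives $uB_0\le s_{t+n}+o_p(1)$. Hence $|X_{t+n}|\le u^{-1}s_{t+n}|X_t|+o_p(1)$. By shifting, the limiting tail bounds for $s_{t+n}$ and $X_{t+n}$ are those for $s_t$ and $X_t$, whatever the value of $u$. Let $T\to\infty$ and then $u\to\infty$. ∎

## B Proofs

### B.1 Proposition 1: Slope recursion

For $h>0$, the first-order condition of (1) is $q=q_t+\eta\{\tau-G((q-y_t)/h)\}$. Solving it on the three linear pieces of $G$ gives (3). For $h=0$, the subgradient condition gives the median of $q_t-\eta(1-\tau)$, $y_t$ and $q_t+\eta\tau$, which again equals (3).

Thus $q_{t|t}$ is the image of $a_t$ under the map $a\mapsto a+\eta/2-\eta G((a-y_t)/w)$. This map is continuous, with slope $\beta$ where $|a-y_t|<w/2$ and slope one elsewhere. If $q_t$ is continuous, non-decreasing and piecewise continuously differentiable, then $a_t$ is strictly increasing and meets each kink at most once. Induction and the chain rule give (4) and the stated regularity. Surjectivity follows from $|q_t-c|\le\eta t$.

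For every Borel set $S$, substitution gives

$$\int_Sf_t(y)\,\mathrm dy=\int_0^11[q_t(\tau)\in S]\,r_t(\tau)\,\mathrm d\tau.$$

Since $r_t$ vanishes where $q_t$ is flat, it is almost everywhere a function of $q_t$. It is therefore the likelihood ratio. ∎

### B.2 Lemma 1: Mean-preserving spread

As $b<1$, the quantities $w$ and $\eta$ are of the same order. For $\lambda\ge0$, let $\mathcal L(\lambda):=\mathbb Ee^{-\lambda W_b}$ and $\zeta_\lambda:=1+\lambda(1-b)$. By (6),

$$\zeta_\lambda\mathcal L(\lambda)=\mathcal L(b\lambda).\tag{B.1}$$

By (7) and (A.1), $\mathbb E_t\Delta Z=\eta p(1-Z-\eta p)$. Since $Z_{T+1}\ge0=Z_1$, summation gives $\bar{\mathbb E}[pZ]\le M$. Furthermore,

$$\mathbb E_te^{-\lambda Z_{t+1}}=(1-wp)\,e^{-\lambda(Z+\eta p)}+wp\,e^{-\lambda\beta(Z+\eta p)}.$$

We expand in $\eta$ and replace $\beta$ by $b$, using $|e^{-\lambda\beta Z}-e^{-\lambda bZ}|\le\lambda|\beta-b|Z$ and the bound on $\bar{\mathbb E}[pZ]$. This gives

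$$\mathbb E_t\Delta e^{-\lambda Z}=wp\,\big(e^{-b\lambda Z}-\zeta_\lambda e^{-\lambda Z}\big)+o_1(w).\tag{B.2}$$

**Step 1: Averaging over neighboring levels.** Take any integers $m\to\infty$ with $mw\to0$. Divide $(0,1)$ into $m$ equal cells, and let $\langle X\rangle$ be the average of $X_t(\cdot)$ over the cell containing $\tau$. Integrating Lemma A.3 over pairs of levels in the same cell gives

$$\bar{\mathbb E}[\langle I\rangle^2]\le Cw\cdot mw\,\{1+\log(1/(mw))\}=o(w).\tag{B.3}$$

The oscillation of $p_t$ on a cell is at most $L$ times the increment of $a_t$ on that cell. By Lemma A.1, the cells inside $J$ therefore contribute $O(1/m)$ to $\bar{\mathbb E}|p-\langle p\rangle|$. The other cells contribute at most $M(2\varepsilon+2/m)$. Since $\varepsilon$ is arbitrary,

$$\bar{\mathbb E}|p-\langle p\rangle|\to0.\tag{B.4}$$

Let $Y_\lambda:=\langle e^{-\lambda Z}\rangle-\mathcal L(\lambda)$. Then $|Y_\lambda|\le1$ and $|\Delta Y_\lambda|\le\langle I\rangle+\lambda M\eta$. Equations (B.1)–(B.4) yield

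$$\mathbb E_t\Delta Y_\lambda=w\langle p\rangle(Y_{b\lambda}-\zeta_\lambda Y_\lambda)+o_1(w),\qquad\bar{\mathbb E}[(\Delta Y_\lambda)^2]=o(w).\tag{B.5}$$

**Step 2: Convergence when weighted by the hit probability.** Telescoping $Y_\lambda^2$ and using (B.5),

$$\zeta_\lambda\,\bar{\mathbb E}[\langle p\rangle Y_\lambda^2]=\bar{\mathbb E}[\langle p\rangle Y_\lambda Y_{b\lambda}]+o(1).$$

Let $N(\lambda):=\limsup\bar{\mathbb E}[\langle p\rangle Y_\lambda^2]$. Since $\zeta_\lambda\ge1$, the Cauchy-Schwarz inequality gives $N(\lambda)\le N(b\lambda)$. On the other hand, $Y_\lambda^2\le\langle1-e^{-\lambda Z}\rangle+1-\mathcal L(\lambda)$. Hence, by (B.4),

$$N(\lambda)\le\limsup\bar{\mathbb E}[p(1-e^{-\lambda Z})]+M\lambda\le2M\lambda.$$

It follows that $N(\lambda)\le N(b^k\lambda)\le2Mb^k\lambda$ for every $k$, so $N(\lambda)=0$.

**Step 3: Removing the weight.** Step 2 and (B.5) imply

$$\mathbb E_t\Delta(Y_\lambda^2)=o_1(w),\qquad\bar{\mathbb E}\big[\{\Delta(Y_\lambda^2)\}^2\big]=o(w).$$

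Let $V:=e^{-s}$. By (4) and $1-\phi=o(\eta)$, we have $|\Delta V+\eta V|\le I+o(\eta)$ uniformly on $J$. In particular, $\bar{\mathbb E}[1_J(\Delta V)^2]=O(w)$. Now telescope $1_JVY_\lambda^2$, using

$$\Delta(VY_\lambda^2)=Y_\lambda^2\,\Delta V+V\,\Delta(Y_\lambda^2)+\Delta V\,\Delta(Y_\lambda^2).$$

On $J$, the second term has mean $o(w)$, and so does the third by Cauchy-Schwarz. In the first term, $\bar{\mathbb E}[Y_\lambda^2I]=w\,\bar{\mathbb E}[\langle p\rangle Y_\lambda^2]=o(w)$. What remains is $\eta\,\bar{\mathbb E}[1_Je^{-s}Y_\lambda^2]=o(w)$. Since $s$ is tight and $\varepsilon$ is arbitrary,

$$\langle e^{-\lambda Z}\rangle=\mathcal L(\lambda)+o_p(1)\qquad\text{for every }\lambda\ge0.\tag{B.6}$$

Taking expectations shows that $Z$ converges in distribution to $W_b$. As $\bar{\mathbb E}[r]=1$, the pair $(r,Z)$ is tight.

**Step 4: The conditional mean.** We have

$$\mathbb E_t\big[\beta^{I}(s+\eta)e^{-\lambda Z_{t+1}}\big]=(s+\eta)\big\{(1-wp)e^{-\lambda(Z+\eta p)}+wp\beta\,e^{-\lambda\beta(Z+\eta p)}\big\}.$$

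The map $\beta\mapsto\beta e^{-\lambda\beta Z}$ is 1-Lipschitz, and $|ps-r|\le Lws$. Together with (4), this gives, uniformly on $J$,

$$\mathbb E_t\Delta(se^{-\lambda Z})=w\big\{(1-b)e^{-\lambda Z}+r\,(be^{-b\lambda Z}-\zeta_\lambda e^{-\lambda Z})\big\}+o(w)(1+s).$$

Sum over $t$ and integrate over $J$. Lemma A.1 controls both the remainder and the terminal value, so $1_J$ times the expression in braces has mean $o(1)$. By Lemma A.2, we may let $\varepsilon\to0$ and pass to any subsequential limit $(R,W)$. The function $\nu(\lambda):=\mathbb E[Re^{-\lambda W}]$ therefore solves

$$\zeta_\lambda\nu(\lambda)=b\,\nu(b\lambda)+(1-b)\mathcal L(\lambda).$$

Differentiating (B.1) shows that $-\mathcal L'$ solves the same equation. The difference of these two bounded solutions has supremum norm at most $b$ times itself, and so is zero. Thus $\mathbb E[Re^{-\lambda W}]=\mathbb E[We^{-\lambda W}]$ for all $\lambda\ge0$. Uniqueness of Laplace transforms gives $\mathbb E[R\,|\,W]=W$. ∎

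### B.3 Theorem 1: Universal lower bound

For $b=1$, (8) is Jensen's inequality. Let $b<1$. Both $r$ and $W_b$ have mean one, so we may subtract a supporting line and assume $\psi\ge0$. Choose a subsequence that attains the lower limit and along which $(r,Z)$ converges in distribution. Fatou's lemma, the conditional Jensen inequality and Lemma 1 give

$$\liminf\bar{\mathbb E}[\psi(r)]\ge\mathbb E[\psi(R)]\ge\mathbb E[\psi(W)].$$

For $b=0$, the constants are $\int_0^\infty xe^{-x}\log x\,\mathrm dx=1-\gamma_E$ and $\int_0^1(1-x)e^{-x}\,\mathrm dx=1/e$. ∎

### B.4 Theorem 2: Exact loss under consistency

For any continuous distribution function $F$, we have $\|\hat F_t-F\|_\infty=\sup_\tau|F(q_t(\tau))-\tau|$. Since $F\circ q_t$ is non-decreasing with values in $[0,1]$,

$$\tfrac12\|\hat F_t-F\|_\infty^2\le\int_0^1|F(q_t(\tau))-\tau|\,\mathrm d\tau\le\|\hat F_t-F\|_\infty.\tag{B.7}$$

Hence (b) is equivalent to $d_t:=F_t(q_t)-\tau=o_p(1)$.

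Next, $\Delta q=\eta g_t-(1-\phi)\tilde e_t$. The ratio $(1-\phi)|\tilde e_t|/\eta$ is at most one by induction, and is $o_p(1)$ by tightness. With (A.1), this gives

$$|\Delta q|\le2\eta,\qquad\mathbb E_t\Delta q=-\eta\,\{d_t+o_p(1)\},\tag{B.8}$$

where the $o_p(1)$ term is uniformly bounded.

**(a) implies (b).** Given $(t,\tau)$, let

$$H(x):=\int_0^x(F_t(v)-\tau)\,\mathrm dv=\mathbb E_t[\rho_\tau(y_t-x)-\rho_\tau(y_t)].$$

Then $-\mathbb E_t|y_t|\le H(x)\le|x|$ and $|H''|\le M$. Expand $H(q_{t+k+1})-H(q_{t+k})$ for each $k<n$, and use (a) to replace $H'(q_{t+k})$ by $d_{t+k}$. By (B.8) and shifting,

$$\bar{\mathbb E}\big[1_J\{H(q_{t+n})-H(q_t)\}\big]=-u\,\bar{\mathbb E}[1_Jd^2]+o(1).$$

The left-hand side is at least $-L-\bar{\mathbb E}[1_J|q|]$, which is bounded independently of $u$ and $T$. As $u$ and $\varepsilon$ are arbitrary, $d=o_p(1)$.

**(b) implies (a).** Let $k\le u/\eta$. By (B.8), the predictable part of $q_{t+k}-q_t$ tends to zero in mean, while the martingale part has variance at most $4\eta u$. Hence

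$$\max_{k\le u/\eta}\bar{\mathbb E}|q_{t+k}-q_t|\to0.\tag{B.9}$$

Also, $|F_{t+k}(q_t)-\tau|\le|d_{t+k}|+M|q_{t+k}-q_t|$. By (B.7), $\bar{\mathbb E}\|\hat F_t-F_{t+k}\|_\infty\to0$ uniformly in $k$. The triangle inequality gives (a).

**(a) and (b) imply (c).** The difference of two $L$-Lipschitz densities is $2L$-Lipschitz, so $\|f_{t+k}-f_t\|_\infty^2\le4L\|F_{t+k}-F_t\|_\infty$. With (A.1) and (B.9), this yields

$$\max_{k\le u/\eta}\bar{\mathbb E}|p_{t+k}-p_t|\to0.\tag{B.10}$$

Suppose $b<1$. Iterating (7) gives

$$Z_{t+n}=B_0Z_t+\eta\sum_{k=0}^{n-1}p_{t+k}B_k.\tag{B.11}$$

By (A.2), (B.10) and (B.11), the tight variable $X:=ps-Z$ satisfies the hypothesis of Lemma A.4. Hence $r-Z=o_p(1)$, and (c) follows from Lemma 1.

Suppose $b=1$. The martingale differences $(1-\beta)I_{t+j}-\eta p_{t+j}$, $j<n$, have total variance at most $(1-\beta)uM\to0$. Doob's inequality and $\log\beta\sim-(1-\beta)$ give

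$$B_k=\exp\Big(-\eta\sum_{j=k}^{n-1}p_{t+j}\Big)+o_p(1),$$

uniformly in $k<n$. The successive differences of these exponentials equal $\eta p_{t+k}$ times the exponential, up to $O(\eta^2)$. Summing them gives $\eta\sum_{k<n}p_{t+k}B_k=1-B_0+o_p(1)$. Thus (B.11) holds up to $o_p(1)$ with $Z$ replaced by the constant one. The same argument then gives $r-1=o_p(1)$.

**(c) implies (d).** This follows from (5) and Lemma A.2, as does the limit of $\mathrm{TV}_T$.

**(d) implies (b).** For $b=1$, apply Pinsker's inequality. For $b<1$, Lemma A.2 shows that every limit in Lemma 1 satisfies $\mathbb E[R\log R]=\mathbb E[W\log W]<\infty$. Strict convexity forces $R=W$, so $r-Z=o_p(1)$.

Take any $m\to\infty$ with $mw\to0$. By (B.6),

$$\langle r\rangle\ge\lambda^{-1}\langle1-e^{-\lambda r}\rangle=\lambda^{-1}\{1-\mathcal L(\lambda)\}+o_p(1).$$

Letting $\lambda\downarrow0$ gives $(1-\langle r\rangle)^+=o_p(1)$. Since $\bar{\mathbb E}\langle r\rangle=1$,

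$$\bar{\mathbb E}|\langle r\rangle-1|\to0.\tag{B.12}$$

Finally, $F_t(q_t(\tau))=\int_0^\tau r_t$, so $\sup_\tau|d_t|\le\int_0^1|\langle r_t\rangle-1|\,\mathrm d\tau+1/m$. This proves (b). ∎

### B.5 Theorem 3: Threshold for density consistency

Let $\langle\cdot\rangle$ now refer to the cells of the given grid. The two outer cells have vanishing probability and can be ignored. By Lemma A.1, $\langle s\rangle$ is tight.

On an inner cell, the interpolated quantile function has slope $\langle s\rangle$ and the same range as $q_t$. This range has length $\langle s\rangle/m$. The likelihood ratio $r^{(m)}$ of the interpolated forecast therefore satisfies

$$|r^{(m)}-\langle r\rangle|+|p\langle s\rangle-\langle r\rangle|\le2L\,(w+\langle s\rangle/m)\,\langle s\rangle=o_p(1).\tag{B.13}$$

Hence $\mathrm{TV}_T^{(m)}=\bar{\mathbb E}[(1-\langle r\rangle)^+]+o(1)$, which tends to zero if and only if (B.12) holds. Under Assumption 3, the condition $\eta=o(h+1/m)$ means that $b=1$ or $m\eta\to0$.

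**Sufficiency.** If $b=1$, then $\bar{\mathbb E}|r-1|\to0$ by Theorem 2, which implies (B.12). If $b<1$ and $m\eta\to0$, then $mw\to0$, and (B.12) was proved in Section B.4.

**Necessity.** Suppose that $b<1$, that (B.12) holds, and that $m\eta$ is bounded away from zero along a subsequence. By (B.10) and (B.13), both $p_t\langle s_t\rangle$ and $p_t\langle s_{t+n}\rangle$ tend to one in probability. Thus, for every $u$,

$$\langle s_{t+n}\rangle/\langle s_t\rangle=1+o_p(1).\tag{B.14}$$

Choose $K$ and $\varepsilon$ such that, with probability at least $3/4$, the cell lies in $J$ and $\langle s_t\rangle\le K$. Let $u\le1$. On this event, (4) gives $\langle s_{t+k}\rangle\le K+2$ for $k\le n$ and large $T$, as long as no level in the cell has been hit. Until then, the conditional probability of a hit somewhere in the cell is at most $M\{w+(K+3)/m\}=O(\eta)$ per period.

For a small enough fixed $u$, with probability at least $1/2$ we therefore have $\langle s_t\rangle\le K$ and no hit during $n$ periods. In that case $\langle s_{t+n}\rangle=\langle s_t\rangle+u+o(1)$ by (A.2). This contradicts (B.14).

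**Fine grids.** Let $m\eta\to\infty$. The levels hit in one period form an interval. Hence $B_0,\dots,B_{n-1}$ are constant on all but at most $2n=o(m)$ cells. By (A.2), the variable $X:=\langle s\rangle-s$ satisfies the hypothesis of Lemma A.4. With (B.13), this gives $\langle r\rangle-r=o_p(1)$, and Theorem 2(c) yields the stated limit. ∎

### B.6 Proposition 2: Correct target

Fix $\tau$, and put $f_0:=f(c(\tau))=1/c'(\tau)$ and $\theta:=f_0/\mu$. The relations (A.1) remain valid, with $w=\eta$.

We have $|e_t|\le\eta/(1-\phi)=O(1)$. Because $c$ is the true quantile function, $e_t\{\tau-F_t(q_t)\}\le0$. Hence $\mathbb Ee_{t+1}^2\le\phi\,\mathbb Ee_t^2+O(\eta^2)$. This gives $\mathbb Ee_t^2=O(\eta)$ and $\mathbb E|p_t-f_0|=O(\eta^{1/2})$, uniformly in $t$.

The probability $\pi_k$ of no hit in $k$ consecutive periods, starting from any given date, therefore satisfies $\pi_{k+1}=(1-\eta f_0)\pi_k+O(\eta^{3/2})$. Let $A$ be the number of updates since the last hit, at a uniformly drawn date. Since $\eta T\to\infty$, such a hit exists with probability tending to one, and $\eta f_0A$ converges in distribution to a standard exponential variable $\xi$. By (4),

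$$s_t=(1-\phi^{A+1})\,c'+\frac{\eta\phi}{1-\phi}\,(1-\phi^A).$$

Thus $r$ converges in distribution to $R:=(1+\theta)(1-e^{-\xi/\theta})$. This variable has mean one and survival function $\{1-x/(1+\theta)\}^\theta$ on $[0,1+\theta]$. Consequently,

$$\mathbb E[(1-R)^+]=\mathbb E[(R-1)^+]=\int_1^{1+\theta}\Big(1-\frac{x}{1+\theta}\Big)^\theta\mathrm dx=\Big(\frac{\theta}{1+\theta}\Big)^{1+\theta}.$$

Integrating over $\tau$ by dominated convergence and substituting $y=c(\tau)$ gives (10). ∎
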